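# THE LIMITS OF LOCATION BASED HEURISTICS FOR VEHICLE ROUTING

Claude

*Autonomous unpublished manuscript*

A location based heuristic clusters the customers by solving a concentrator location problem and then routes each cluster. We prove lower bounds for all such heuristics in which the cost of connecting a customer depends only on its location and on a seed set of at most $k$ customers. The seed sets and setup costs may be chosen in any way. Demands are unit and the vehicle capacity is $Q$. For $n$ uniformly distributed customers and $Q$ of order $\sqrt n$, no heuristic in this class with $k\le n^{1/4}$ is asymptotically optimal. In the Euclidean plane the best worst-case factor is 2, up to an additive term, for every $k$ from 4 to $o(Q)$. In general metric spaces, with ties broken unfavorably, the star connection cost has worst-case ratio within 4 of $\sqrt{Q/k}$, and no connection cost computed from distances achieves less than $\sqrt{Q/k}-4$.

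---

Bramel and Simchi-Levi (1995) proposed solving the capacitated vehicle routing problem (**CVRP**) through a capacitated concentrator location problem (**CCLP**). They proved that one version of this location based heuristic (**LBH**), the star connection heuristic (**SC**), is asymptotically optimal when the distribution of demand relative to capacity stays fixed. Their framework leaves the seed sets and the connection costs to the user. One may therefore hope that better choices would preserve asymptotic optimality when routes grow long, or would give a strong worst-case guarantee. We show how much these choices can achieve.

The closest earlier lower bounds concern methods that route first and cluster second. Bienstock, Bramel and Simchi-Levi (1993) show that such methods are not asymptotically optimal for unsplit demands. Li and Simchi-Levi (1990) show that tour partitioning has worst-case ratio at least $2-1/Q$. For uniform customers with unit demands, Haimovich and Rinnooy Kan (1985) obtain asymptotic optimality when $Q/\sqrt n$ tends to zero or infinity. Mathieu and Zhou (2021) show that tour partitioning can lose a constant fraction at $Q=\sqrt n$, for a particular depot and a nearly optimal tour. Nie and Zhou (2023) give an asymptotic ratio of 1.55 for all $Q$.

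These results do not limit the **LBH**. Indeed, the solution with which Mathieu and Zhou beat tour partitioning assigns customers to vehicles by well-designed territories, and a connection cost can describe territories of any shape. Our main result is that no shapes suffice. We know of no earlier lower bound that holds for all seeds and all connection costs.

Section 1 defines the class of heuristics and shows that each member can produce only a small family of territory plans. Section 2 treats uniformly distributed customers. Section 3 constructs planar instances that force a factor of 2. Section 4 determines the best worst-case ratio in general metric spaces, and Section 5 discusses the scope of the results.

## 1. PRELIMINARIES

A set $N$ of $n$ customers with unit demands is served from a depot $x_0$ by vehicles of integer capacity $Q$. Let $d_i$ be the distance from customer $x_i$ to the depot, and let $d_{\max}=\max_i d_i$. Let $L(S)$ be the length of a shortest closed tour through $S$, and put $L_0(S)=L(S\cup\{x_0\})$. The optimal cost $Z^*$ satisfies (Haimovich and Rinnooy Kan)

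$$Z^*\ge\max\{L_0(N),\mathrm{Rad}\},\qquad \mathrm{Rad}=\frac2Q\sum_{i=1}^n d_i. \tag{1}$$

We write $|ab|$ for Euclidean distance.

### 1.1. The Class of Heuristics

An **LBH** *of order* $k$ has a *connection rule* $c(x,T)$. This is an arbitrary real function of a location $x$ and a nonempty set $T$ of at most $k$ locations. It may depend on the space, the depot, $n$, $Q$ and the distribution of the customers, but it is fixed before the customers are seen.

**Phase I.** With full knowledge of the instance, list seed sets $T_1,\dots,T_m$, each consisting of at most $k$ customer locations, and choose any setup costs $v_j$. Repetitions are allowed, and $m\ge n/Q$.

**Phase II.** Solve the **CCLP**: open some sites and assign each customer to an open site, at most $Q$ to a site, so as to minimize the setup costs plus the connection costs $c(x_i,T_j)$.

**Phase III.** Serve the customers of each site by a shortest tour from the depot.

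The class contains the star connection and seed tours heuristics, their versions with larger seed sets, and the heuristic of Fisher and Jaikumar (1981) with any choice of seed customers. We let $Z^H$ be the largest routing cost arising from an optimal solution in Phase II. In probabilistic statements we assume it is measurable.

### 1.2. Prices and Territories

A *coloring* $\chi$ assigns a vehicle, or color, to each location. It is *feasible* for an instance if no color has more than $Q$ customers. Let $Z(\chi)$ be the sum of $L_0$ over the color classes of customers.

The next lemma rests on the idea that dual prices give a short description of an optimal assignment; see Cummings et al. (2015).

**Lemma 1.** *Fix a rule of order $k$, a set $X$ of $M\ge2$ locations, and an integer $t$, with $k,t\le M$. There is a family $\mathcal F$ of colorings of $X$ with at most $t$ colors such that*

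$$\ln|\mathcal F|\le t\,[\,k\ln(eM/k)+6\ln M\,]$$

*and the following holds. If the customers occupy distinct points of $X$ and some optimal **CCLP** solution uses at most $t$ sites, then some optimal solution has the clusters given by a member of $\mathcal F$.*

**Proof.** Fix a list $T_1,\dots,T_u\subseteq X$ with $u\le t$. There are at most $(eM/k)^{ku}$ such lists. Order the pairs $(x,j)$ lexicographically and add $\eta^l$ to the cost of the $l$th pair, obtaining $c'(x,j)$. For small $\eta>0$, every assignment to these sites that is optimal for $c'$ is optimal for $c$, whatever the customer set. Moreover, the alternating sum of $c'$ around any cycle of the complete bipartite graph on $X$ and the sites is nonzero.

The assignment problem is a transportation problem. By duality there are prices $\pi\in\mathbb R^u$ such that each customer $x$ is assigned to a minimizer of $c'(x,j)+\pi_j$. Join every $x\in X$ to its minimizers. A cycle in this graph would have alternating sum zero. So the graph is a forest, and at most $u-1$ points have more than one minimizer.

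Move $\pi$ slightly into an open cell of the arrangement of the hyperplanes $c'(x,i)+\pi_i=c'(x,j)+\pi_j$. Unique minimizers are preserved, and the cell determines a coloring of $X$. There are at most $(M\binom u2+1)^u\le M^{3u}$ cells. The optimal assignment results from recoloring fewer than $u$ points, which can be done in at most $M^{2u}$ ways.

Let $\mathcal F$ contain all these colorings, over all lists. Reassigning optimally among the sites used by an optimal solution keeps it optimal. ∎

The perturbation amounts to lexicographic tie-breaking. Hence the lower bounds of Sections 2 and 3 do not depend on unfavorable ties. They hold whenever Phase II selects its sites, by any method, and returns the lexicographically optimal assignment to them.

### 1.3. A Benchmark

We use an inequality of Karp (1977). If a closed polygonal curve $\Gamma$ visits a set $S$ contained in a closed rectangle $B$, then

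$$L(S)\le \text{length}(\Gamma\cap\operatorname{int}B)+\tfrac32\,\text{perimeter}(B). \tag{2}$$

The following region partitioning scheme is essentially that of Karp and of Haimovich and Rinnooy Kan.

**Lemma 2.** *In the plane there is an **LBH** of order 4, the rectangle heuristic, with*

$$Z^H\le L_0(N)+\mathrm{Rad}+14\lceil\sqrt{n/Q}\,\rceil d_{\max}.$$

**Proof.** Let $s=\lceil\sqrt{n/Q}\,\rceil$. Sort the customers horizontally into at most $s$ columns of $sQ$, the last possibly smaller. Sort each column vertically into groups of $Q$. At most one group is short. The bounding rectangles $B_j$ of the groups have disjoint interiors and total perimeter at most $8sd_{\max}$. By (2),

$$\sum_jL(N\cap B_j)\le L_0(N)+12sd_{\max}.$$

Join each tour to the depot at the nearest customer of its group. This adds at most $\mathrm{Rad}+2d_{\max}$.

To obtain an **LBH**, take the extreme customers of each group as a seed set with setup cost 0. Let $c(x,T)$ be 0 in the bounding rectangle of $T$ and 1 elsewhere. Every optimal solution assigns a subset of $N\cap B_j$ to site $j$. ∎

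## 2. UNIFORMLY DISTRIBUTED CUSTOMERS

**Theorem 1.** *Let the customers be independent and uniform in the unit square, with unit demands, and let the depot be any fixed point.*

(i) *If $Q/\sqrt n\to0$ or $Q/\sqrt n\to\infty$, the rectangle heuristic has $Z^H/Z^*\to1$ (a.s.).*

(ii) *If $\kappa_1\sqrt n\le Q\le\kappa_2\sqrt n$ with $\kappa_1>0$, there is $c>0$, depending only on $\kappa_1,\kappa_2$ and the depot, such that every **LBH** of order at most $n^{1/4}$ has*

$$\liminf_{n\to\infty} Z^H/Z^*\ge1+c\quad(a.s.).$$

Part (i) is the classical result, included to show that the range in (ii) cannot be widened. It follows from (1) and Lemma 2, because $\mathrm{Rad}$ has order $n/Q$ and $L_0(N)$ has order $\sqrt n$ (Beardwood, Halton and Hammersley 1959).

For (ii) we show that every territory plan fails in one of three ways. If it has few boundaries, vehicles pass customers they ought to pick up. If it is finely fragmented, the tours are long. Otherwise, many customers on the boundaries can be exchanged at a profit.

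Enlarge the plane so that the square has side $\ell$, where $\sqrt n\le\ell\le\sqrt{2n}$. We take $n$ large, and no constant depends on $n$ or on a coloring. Any $s\ge1$ points in a square of side $R$ have a tour of length $O(R\sqrt s)$ (Few 1955). With Lemma 2, this gives

$$\text{any } s \text{ of the customers can be served at cost } O(\sqrt{sn}). \tag{3}$$

In particular, $Z^*\le C_0n$ for a constant $C_0$.

We estimate probabilities for a Poisson process of intensity $n/\ell^2\in[1/2,1]$. Conditioning on exactly $n$ points multiplies failure probabilities by $O(\sqrt n)$, which does not affect our bounds.

We also use *local concentration*. Consider $m$ bounded variables attached to distinct cells of a fixed grid, each determined by the points within a bounded distance of its cell. For fixed $\zeta>0$, their sum is within $\zeta m$ of its mean except with probability $e^{-\Omega(m)}$. This follows from Hoeffding's inequality, applied to a bounded number of independent subfamilies.

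### 2.1. The Value of Picking Up Customers on the Way

A *pass* of a tour through a set $K$ is a maximal sequence of consecutive stops in $K$.

**Lemma 3.** *Let $K$ be a proper subset of the stops of a shortest tour. If $K$ has diameter $\lambda$ and all other stops are farther than $12\lambda$ from $K$, the tour makes at most two passes through $K$.*

**Proof.** Orient the tour and fix $o\in K$. Among three edges leaving $K$ there are two, $p_1b_1$ and $p_2b_2$, for which the angle $b_1ob_2$ is at most $120^\circ$. Let $\alpha=|ob_1|\le\beta=|ob_2|$. Then

$$|b_1b_2|\le(\alpha^2+\alpha\beta+\beta^2)^{1/2}\le\beta+3\alpha/4.$$

Replacing the two edges by $p_1p_2$ and $b_1b_2$ saves at least $\alpha/4-3\lambda>0$. ∎

Mathieu and Zhou prove the next bound, with probability tending to one, for $Q=\sqrt n$ and one depot. The idea of collecting customers on the way out is theirs.

**Lemma 4.** *There is $c_1>0$ such that the event*

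$$\mathcal G=\{Z^*\le L_0(N)+\mathrm{Rad}-c_1n\}$$

*fails with probability $e^{-\Omega(\sqrt n)}$.*

**Proof.** It suffices to take $\ell=\sqrt n$. Before scaling, fix a closed annular sector, centered at the depot, in the interior of the square. Split it by a circular arc into an inner and an outer part. After scaling, the inner part has area $\alpha n$ for a constant $\alpha>0$.

Cut the sector into $J=\Theta(\sqrt n)$ equal wedges whose outer parts have area at least $2Q$. The wedges have bounded width. Except with the stated probability, each outer part holds at least $Q$ customers.

Let $A\ge50$ be a constant. Five customers form a *pentagon* if they lie within distance 1 of the respective vertices of a regular pentagon of side $A$, and no other customer is within $30A$ of them. In a Poisson process on the plane, the members of pentagons have an intensity $p$ with $0<p\le5/A^2$. Let $P$ be the union of the pentagons contained in the inner part. Only $O(\sqrt n)$ pentagons cross its boundary. So, by local concentration, we may assume that $|P|\ge p\alpha n/2$ and that each wedge holds at most $2p\alpha n/J$ points of $P$.

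By Lemma 3, a shortest tour visits three members of a pentagon consecutively. Skipping the middle one saves at least $2A-1.62A-6\ge A/4$. Deleting the pentagons one at a time therefore gives

$$L_0(N\setminus P)\le L_0(N)-A|P|/20.$$

Group $N\setminus P$ as in Lemma 2, with capacity $Q'=Q-\lceil2p\alpha n/J\rceil$. For large $A$ we have $Q'\ge Q/2$, and the radial term rises by $O(pn)$. Any $j$ outer parts meet at least $j$ groups. By Hall's theorem, we can give each wedge its own group with a customer in the outer part of that wedge. Join this group's tour to the depot at that customer. These changes cost at most the total perimeter of the rectangles, which is $O(n^{3/4})$.

Each chosen vehicle now runs along its wedge. It has room for the points of $P$ there and collects each at bounded cost. Thus

$$Z^*\le L_0(N)+\mathrm{Rad}-Ap\alpha n/40+O(pn)+O(n^{3/4}).$$

The constant in $O(pn)$ does not depend on $A$, so a large $A$ proves the lemma. ∎

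### 2.2. Exchanges Across a Boundary

Given $\rho,g>0$ and a coloring, a *pattern* of color $v$ consists of thirteen customers $y_1,\dots,y_5$, $y'_1,\dots,y'_5$, $z_1,z_2,z_3$ with these properties.

(a) They lie in a square of side $\rho$, and no other customer is within distance 1 of them.

(b) The $y_i$ and $z_i$ have color $v$, the $y_i'$ do not, and $|y_iy_i'|\le g/160$.

(c) If $a,b,e$ are distinct points among the $y_i$ and $z_i$, and at least one is a $z_i$, then $|ab|+|be|-|ae|\ge g$.

**Lemma 5.** *For each $q\in(0,1/2)$ there are $\rho,g,p_0>0$, with $\rho\le1/20$ and $8\rho^2\le g$, such that the following holds for every measurable coloring. If color $v$ covers a fraction between $q$ and $1-q$ of a square $B$ of integer side, then $B$ contains a pattern of color $v$ with probability at least $p_0$.*

**Proof.** Put $\sigma=q/200$. Choose reciprocals of integers $\rho\le\sigma^4/1000$ and $\delta\le\sigma^4/40000$, and put $g=\rho\sigma^4/125$. The *density* of a square is the fraction of it having color $v$. By averaging and continuity, some square $K\subseteq B$ of side $\rho$ has the same density as $B$. We measure lengths in units of $\rho$ while placing the points.

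We first find five squares of side $\delta$ in $K$, with densities in $[q/2,1-q/2]$, such that any two centers differ by at least $\sigma$ in some coordinate. Suppose at most four have been chosen. Cut $K$ into cells of side $\delta$. Call a cell *free* if its center differs from each chosen center by at least $\sigma$ in both coordinates. The other cells have total area at most $8(2\sigma+\delta)<q/2$. Hence some free cell has density at least $q/2$, and some free cell has density at most $1-q/2$. Slide the first to the second, horizontally and then vertically. The required separation holds throughout, and at some position the density is in the required range.

Take any $y_i$ of color $v$ and any $y'_i$ of another color in the $i$th square. Then choose $z_1,z_2,z_3\in K$ in turn, of color $v$, each at distance at least $\sigma$ from every line through two of the earlier $y$'s and $z$'s. There are at most 21 such lines, and they exclude an area of at most $63\sigma<q/2$.

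Property (b) holds by the choice of $\delta$. Each triangle in (c) has a base of at least $\sigma/2$ and a corresponding height of at least $\sigma$. By Heron's formula, the product of its perimeter and its three detours $|ab|+|be|-|ae|$ is at least $\sigma^4$. Each factor is below 5, so each is at least $\sigma^4/125$. This gives (c).

In the original units, the admissible 13-tuples have measure at least $(q\delta^2\rho^2/2)^{13}$. The points within distance 1 of $K$ form a region of area less than 9. So, with probability bounded below in terms of $q$, the customers in this region are exactly one such tuple. ∎

**Lemma 6.** *Let $\rho,g$ be as in Lemma 5. If a feasible coloring with at most $n^{0.7}$ colors has $u$ disjoint patterns at distance at least 1 from the depot, then $Z(\chi)\ge Z^*+gu/16-o(n)$.*

**Proof.** We first show that if $S\subseteq N$ contains the $y$'s and $z$'s of a pattern but none of its $y'_i$, then

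$$L_0(S\setminus\{y_1,\dots,y_5\})\le L_0(S)-g/4. \tag{4}$$

Since $L_0$ is monotone, it suffices to save $g/4$ while dropping some of the $y$'s. By Lemma 3, a shortest tour makes at most two passes through the eight points.

Suppose each pass contains a $z$. At most four points begin or end a pass, so some $y$ does neither. Moving from it along its pass toward a $z$, we find a $y$ whose two neighbors are in the pattern and include a $z$. By (c), skipping it saves $g$.

Otherwise one pass consists only of $y$'s. Let $y$ be one of them, and let $a,b$ be the stops just before and after this pass. Put $F(x)=|ax|+|xb|-|ab|$. Replacing the pass by the edge $ab$ saves an amount $E\ge F(y)$. The other pass contains all three $z$'s, and skipping the middle one, $z$, saves at least $g$.

We bound the cost $F(z)$ of inserting $z$ into $ab$. Let $\alpha=|ya|\ge1$ and $\beta=|yb|\ge1$, and let $w$ be the sum of the unit vectors from $y$ toward $a$ and $b$. The identity $(\alpha+\beta)^2-|ab|^2=\alpha\beta|w|^2$ gives $F(y)\ge|w|^2/4$. Using $\sqrt{\alpha^2+s}\le\alpha+s/(2\alpha)$, and likewise for $\beta$,

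$$F(z)\le F(y)+|w|\,|yz|+|yz|^2\le2F(y)+2|yz|^2\le2E+g/2.$$

So we can save either $E$ or $E+g-F(z)\ge g/2-E$. This proves (4).

Now treat the patterns in turn, tossing an independent fair coin for each. On heads, move each $y_i$ to the vehicle of $y'_i$. On tails, move each $y'_i$ to the vehicle of $y_i$. The insertions cost at most $10g/160=g/16$ in either case, and heads saves $g/4$ by (4). The expected total saving is at least $gu/16$.

Each coin changes each vehicle's load by an amount of mean zero, and the squares of these amounts sum to at most 50. By the Cauchy–Schwarz inequality, the expected total overload is at most $(50n^{0.7}u)^{1/2}=o(n)$. Remove the excess customers and serve them separately. By (3) and Jensen's inequality, the expected cost of doing so is $o(n)$. ∎

### 2.3. Every Territory Plan Loses a Constant Fraction

**Lemma 7.** *For a suitable choice of $\ell$, there is $c_2>0$ such that every measurable coloring $\chi$ of the square with at most $n^{0.7}$ colors satisfies*

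$$\Pr\{\mathcal G\text{ holds},\ \chi\text{ is feasible},\ Z(\chi)<Z^*+c_2n\}\le e^{-\Omega(n)}.$$

**Proof.** Let $R\ge3$ be an integer, and let $\ell$ be the least multiple of $R$ with $\ell\ge\sqrt n$. Cut the square into $m=\ell^2/R^2$ boxes of side $R$. A box is *shared* if it holds customers of two colors.

Suppose $\chi$ is feasible and at most $4\epsilon m$ boxes are shared. A vehicle *owns* a nonempty box if it serves all the customers there. By (2), it travels at least $L(N\cap B)-6R$ inside each box $B$ that it owns. Suppose it owns $j$ boxes and its farthest customer is at distance $D$ from the depot. Distance from the depot varies by at most $\sqrt2R$ within a box, so the vehicle travels at least $2D-3Rj$ elsewhere. Summing over the vehicles,

$$Z(\chi)\ge\mathrm{Rad}+\sum_{B\text{ not shared}}L(N\cap B)-9Rm.$$

Linking the tours of all the boxes shows that $L_0(N)\le\sum_BL(N\cap B)+O(Rm+\sqrt n)$. By Few's bound and the Cauchy–Schwarz inequality, the shared boxes contribute $O(R\sqrt{\epsilon mn})$ to this sum. Hence, for an absolute constant $C$,

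$$Z(\chi)\ge L_0(N)+\mathrm{Rad}-C(1/R+\sqrt\epsilon)n-O(\sqrt n). \tag{5}$$

Fix $R$ and $\epsilon$ so that (5) and $\mathcal G$ imply $Z(\chi)\ge Z^*+c_1n/2$. Then put

$$R'=8R^2(C_0+1)/\epsilon,\qquad q=\min\{\epsilon/R^2,\ \tfrac12(R+2R')^{-2}\}.$$

Let $\theta(B)$ be the largest fraction of box $B$ covered by one color. Call $B$ *fragmented* if $\theta(B)<q$, *split* if $q\le\theta(B)\le1-q$, and *plain* otherwise. These types depend only on $\chi$. Each count below holds except with probability $e^{-\Omega(n)}$, by local concentration.

*Case 1: At least $\epsilon m$ boxes are split.* By Lemma 5, at least $p_0\epsilon m/2$ boxes contain patterns. Only $O(1)$ of them are within distance 1 of the depot. Lemma 6 gives $Z(\chi)\ge Z^*+\Omega(n)$.

*Case 2: At least $\epsilon m$ boxes are fragmented.* For such a box $B$, let $B^+$ be the concentric square of side $R+2R'$. At most $(R+2R')^2$ colors have area at least 1 in $B^+$, and together they cover at most half of $B$. Consider any other color, with area $a$ in $B$. With probability at least $a/(2e)$, it has exactly one customer in $B^+$ and that customer is in $B$. These events are independent across colors, so one of them occurs with probability at least $1-e^{-R^2/(4e)}>1/2$.

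Thus at least $\epsilon m/4$ boxes hold such a customer. Except in $O(1)$ boxes near the depot, the edge leaving that customer has length at least $R'$. Therefore $Z(\chi)\ge(C_0+1)n\ge Z^*+n$.

*Case 3: Neither holds.* A plain box is shared with probability at most $qR^2\le\epsilon$. So at most $2\epsilon m$ plain boxes, and at most $4\epsilon m$ boxes in all, are shared. Now (5) applies. ∎

**Proof of Theorem 1(ii).** Cut the square into $n^4$ equal square cells, and form $X$ by choosing an independent uniform point in each. Draw uniform points $\xi_1,\dots,\xi_n$, independently of each other and of $X$. Let $x_i$ be the point of $X$ in the cell of $\xi_i$.

Except with probability at most $n^{-2}$, these cells are distinct. Given that event, $(x_i)$ has the law of a uniform sample conditioned on the same event. We may therefore use $(x_i)$ as the customers, at a cost of $n^{-2}$ in probability. Replacing $(x_i)$ by $(\xi_i)$ changes the length of any solution by $o(1)$.

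Condition on $X$ and apply Lemma 1 with $t=\lfloor n^{0.7}\rfloor$. Then $\ln|\mathcal F|=O(n^{0.95}\ln n)=o(n)$. Extend each coloring to be constant on cells. Apply Lemmas 4 and 7 to $(\xi_i)$, with a union bound over $\mathcal F$. Except with probability $e^{-\Omega(\sqrt n)}$, every feasible member of $\mathcal F$ costs at least $Z^*+c_2n-o(1)$. This settles the case in which an optimal **CCLP** solution uses at most $t$ sites.

Except with probability $e^{-\Omega(n^{2/3})}$, at most $4n^{2/3}$ customers lie within $n^{1/3}$ of the depot. A solution with more than $t$ routes then costs at least $2n^{1/3}(t-4n^{2/3})$, which exceeds $Z^*+c_2n$.

The failure probabilities are summable and $Z^*\le C_0n$. The Borel–Cantelli lemma gives the result with $c=c_2/C_0$. ∎

## 3. THE WORST CASE IN THE PLANE

By (1) and Lemma 2, the rectangle heuristic always satisfies

$$Z^H\le2Z^*+14\lceil\sqrt{n/Q}\,\rceil d_{\max}.$$

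No **LBH** with $k=o(Q)$ improves the factor 2.

**Theorem 2.** *For all $\epsilon\in(0,1)$ and $C>0$ there are $\delta>0$ and $Q_0$ with the following property. If $Q\ge Q_0$, every **LBH** of order $k\le\delta Q$ has a unit demand instance in the Euclidean plane with*

$$Z^H\ge(2-\epsilon)Z^*+C\lceil\sqrt{n/Q}\,\rceil d_{\max}.$$

Most customers in the instance are far away. The rest lie on thin strands, which an optimal solution serves on the way at almost no cost. The spacing of the strands keeps changing, and a fixed coloring can separate them at only a few scales. Random paths are used in a related way against universal tours on expanders by Bhalgat, Chakrabarty and Khanna (2010).

### 3.1. The Instances

Fix a large even integer $b$, and put

$$H=b^{3b},\qquad m=\lfloor Q/(b^2H)\rfloor,\qquad W=mbH\le Q/b.$$

Place the depot at $(-W/b,0)$. Place $b(Q/2-W)$ *far* customers at fixed distinct points of the segment $\{W+1\}\times[0,1]$. Divide the grid $\{1,\dots,W\}\times\{1,\dots,H\}$ into $m$ *blocks* of $bH$ consecutive columns. Let $h_j=b^{3j}$ and $w_j=b^2h_j$. Independently in each block, proceed as follows.

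1. Choose a level $j$ uniformly from $\{0,\dots,b-1\}$.
2. Divide the rows into *lanes* of $h_j$ rows, and the lanes into *bands* of $b^3$ lanes. Choose a band uniformly. In it, select every $b^2$th lane, with a uniform offset. This selects $b$ lanes.
3. Divide the columns into *slabs* of $w_j$ columns, and each slab into $b$ *pieces* of $bh_j$ columns. For each piece and each selected lane, independently choose a uniform row of the lane. Put a customer at every point of that row within the piece.

The $w_j$ customers in one selected lane and one slab form a *window*. Each column holds $b$ customers, so $n=bQ/2$. Also $d_{\max}\le2W$.

Consider the path from the depot to the far segment that follows the $i$th selected lane in every block. It moves $W+W/b+1$ horizontally. It moves at most $W/b$ vertically inside blocks, and at most $(m+1)H\le2W/b$ vertically between blocks and at its ends. Let each of $b/2$ vehicles go out on one such path, serve $Q-2W$ far customers, and return on another. This gives

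$$Z^*\le b(W+4W/b+2)\le(b+5)W. \tag{6}$$

### 3.2. The Cost of a Coloring

Fix a coloring of the grid and the far points. For a window $A$, let $p_A$ be the vector of color frequencies among its customers. Let $\bar p_A$ be the average of these vectors over the $b$ windows of its slab. With the Euclidean norm, define

$$V=\sum_A|A|\,\|p_A-\bar p_A\|^2.$$

The next proof is the energy increment argument familiar from regularity lemmas.

**Lemma 8.** *For every fixed coloring, $\Pr\{V>3W\}\le e^{-2m/b^2}$.*

**Proof.** For one block, let $Y\in[0,1]$ be the average of $\|p_A-\bar p_A\|^2$ over its windows. This equals the average of $\|p_A\|^2-\|\bar p_A\|^2$. For $j<b$, tile the block by rectangles of $w_j$ columns and $h_j$ rows. Let $e_j\in[0,1]$ be the average squared norm of their color frequency vectors. Put $e_b=0$.

Condition on level $j$. Given its lane, $p_A$ is an average of $b$ independent vectors of norm at most 1, and its mean is the frequency vector of its rectangle. All lanes are equally likely to be selected. Hence the expected average of $\|p_A\|^2$ is at most $e_j+1/b$.

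Given the band, the mean of $\bar p_A$ is the frequency vector of a $w_j\times h_{j+1}$ rectangle. For $j<b-1$, these rectangles refine the tiling of level $j+1$. By convexity, the expected average of $\|\bar p_A\|^2$ is at least $e_{j+1}$. This is trivially true for $j=b-1$ as well.

Thus $E[Y\mid j]\le e_j-e_{j+1}+1/b$, and $E[Y]\le2/b$. Since $V/(bW)$ is the average of $m$ independent variables of this kind, Hoeffding's inequality completes the proof. ∎

**Lemma 9.** *If $\chi$ is feasible and $V\le3W$, then $Z(\chi)\ge(2b-26\sqrt b)W$.*

**Proof.** Write $Z=Z(\chi)$ and assume $Z\le2bW$. A color is *major* in a slab if its frequency among the customers there is at least $b^{-1/2}$. A slab has at most $\sqrt b$ major colors. Let $U$ count the grid customers whose color is not major in their slab.

Widen each slab by $1/2$ on both sides to a vertical strip, of width $w$ say. At least $b/2-1$ vehicles serve far customers, and each travels at least $2w$ in the strip. A major vehicle travels at least 1 in the strip for each of its customers there, because the open discs of radius $1/2$ about grid points are disjoint. Use the second bound for major vehicles and the first for the other far vehicles. Summing over the slabs,

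$$Z\ge2W(b/2-1-\sqrt b)+bW-U. \tag{7}$$

Let $s_A$ be the number of colors in window $A$, and let $I=\sum_A|A|s_A$. For one vehicle, choose one of its customers in each window $A$ that it visits, and draw the open disc of radius $|A|/4$ about that customer. The depot is outside the disc, so the vehicle travels at least $|A|/2$ inside it. Within a block, two of these discs can meet only if their windows are adjacent in one lane. A point lies in discs of at most two blocks, and hence in at most four discs. Summing over the vehicles gives $I\le8Z\le16bW$.

In window $A$, the colors that are not major have total frequency at most $s_Ab^{-1/2}+\sqrt{s_A}\,\|p_A-\bar p_A\|$. By the Cauchy–Schwarz inequality,

$$U\le Ib^{-1/2}+\sqrt{IV}\le23\sqrt b\,W.$$

Substituting in (7) proves the lemma. ∎

**Proof of Theorem 2.** Let $X$ consist of the grid and the far points, so that $Q\le|X|\le HQ$. Lemma 1 with $t=b^2$ gives

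$$\ln|\mathcal F|\le b^2[\,\delta Q\ln(eH/\delta)+6\ln(HQ)\,].$$

For $\delta$ small and $Q$ large in terms of $b$, this is less than $Q/(b^4H)\le2m/b^2$. By Lemma 8, some instance has $V\le3W$ for every member of $\mathcal F$.

On this instance, if an optimal **CCLP** solution uses at most $b^2$ sites, Lemma 9 gives $Z^H\ge(2b-26\sqrt b)W$. If it uses more, then $Z^H\ge2bW$, since every route has length at least $2W/b$. By (6), it remains to choose $b$ so that $2b-26\sqrt b\ge(2-\epsilon)(b+5)+2C\sqrt b$. ∎

## 4. THE WORST CASE IN GENERAL METRIC SPACES

Let $\mathbf{SC}_k$ offer every set $T$ of at most $k$ customers as a seed set, with setup cost $L_0(T)$ and connection cost $2\min_{y\in T}d(x,y)$. For $k=1$ this is the **SC** heuristic.

A rule is *distance based* if, in a given space, $c(x,T)$ is determined by the pairwise distances among $x$, the depot and the unlabeled members of $T$. The direct, nearest insertion and exact insertion costs of Bramel and Simchi-Levi are all distance based. In this section customers may share a location.

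**Theorem 3.** *Let $1\le k\le Q$, and consider unit demand instances in metric spaces.*

(i) *The heuristic $\mathbf{SC}_k$ always has $Z^H\le(\sqrt{Q/k}+4)Z^*$.*

(ii) *Every distance based **LBH** of order $k$ has $\sup Z^H/Z^*\ge\sqrt{Q/k}-4$, where $Z^H$ refers to the worst optimal **CCLP** solution.*

**Proof of (i).** By the triangle inequality, the routing cost is at most the **CCLP** cost. It therefore suffices to convert each optimal route, of length $2\Lambda$, into a location solution of cost at most $2\Lambda(\sqrt{Q/k}+4)$. We may assume $\Lambda>0$.

Cut the route at its midpoint. On either half, let $s_i\in[0,\Lambda]$ be the distance of customer $i$ from the depot along that half. Divide the real line into intervals of length $a$, with a uniform offset. For each interval holding customers, consider the function $s/k+\sum_i|s_i-s|$, where the sum is over those customers. It attains its minimum at the position of one of them. Make that customer a seed.

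Group the seeds $k$ at a time, starting with the farthest, and assign the customers of each interval to the group containing its seed. A group's setup cost is at most twice its largest position. So the setup costs on this half total at most $2\Lambda+(2/k)\sum_{\text{seeds}}s$.

Let $z$ be the point of $[0,\Lambda]$ nearest to the midpoint of an interval. By the choice of the seeds, the cost of this half is at most

$$2\Lambda+2\sum_{\text{nonempty intervals}}\Big(z/k+\sum_i|s_i-z|\Big).$$

We have $E\sum z\le\Lambda^2/(2a)+\Lambda$ and $E|s_i-z|\le a/4$. The two halves together thus have expected cost at most $8\Lambda+2\Lambda^2/(ak)+Qa/2$. Take $a=2\Lambda/\sqrt{kQ}$. ∎

**Proof of (ii).** Let $g=\lfloor\sqrt{Q/k}\rfloor$. The claim is trivial unless $g\ge5$. Build a graph with layers $1,\dots,\Lambda$, where $\Lambda=gk+1$, each having $2r$ nodes. The depot alone forms layer 0. Join all pairs of nodes in consecutive layers by unit edges. Put $\lfloor(a-2)/k\rfloor$ customers at each node of layer $a\ge2$. Then $n=rkg(g-1)$.

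A route through two nodes of each layer has length $2\Lambda+2$ and serves $kg(g-1)\le Q$ customers. Hence $Z^*\le r(2gk+4)$.

The *type* of a site records how many of its seed nodes lie in each layer. A customer assigned to a site is a *guest* if its node is not in the seed set. The connection cost of a guest depends only on its layer and the type of the site. Call a site *regular* if its guests, if any, occupy distinct nodes of one layer. Take an optimal **CCLP** solution with as few irregular sites as possible. We claim that their number is bounded independently of $r$.

Two sites *conflict* if a guest of one lies at a seed node or a guest node of the other. A site has at most $2Q$ such nodes, and a node holds at most $Q$ customers. Thus any $u$ sites have at most $2Q^2u$ conflicts among them, and they contain $u/(4Q^2+1)$ sites with no conflicts. The number of types is bounded. So, if the claim fails, there are $\Lambda Q+1$ irregular sites of one type with no conflicts.

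Fix one of them, $j$, and pick a guest from each of the others. At least $Q$ of these guests lie in one layer, and they occupy distinct nodes. Exchange all guests of $j$, one for one, with some of them. Every customer moved remains a guest, so the cost and the loads are unchanged. Site $j$ becomes regular and no regular site changes. This contradiction proves the claim.

Now consider a used regular site with $f$ guests, and let $a$ be the highest layer holding one of its customers. It has at most $k\lfloor(a-2)/k\rfloor\le a-2$ other customers. Its tour, viewed as a walk in the graph, takes at least $2f$ steps incident to the guests' layer. It also crosses at least $a-2$ other gaps between layers twice each. Its length is therefore at least twice its number of customers.

Consequently $Z^H\ge2n-O(1)$ as $r\to\infty$, and

$$\sup\frac{Z^H}{Z^*}\ge\frac{kg(g-1)}{gk+2}>g-3>\sqrt{Q/k}-4. \qquad ∎$$

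## 5. CONCLUDING REMARKS

The choice of seeds and connection costs cannot make the **LBH** asymptotically optimal for all capacities. In general metric spaces, no distance based cost improves the worst-case ratio of the original star connection cost by more than an additive 8.

Our bounds concern the three-phase method. They do not cover procedures that move customers after the tours are known, or that recompute connection costs from the other customers already assigned. Bramel and Simchi-Levi use an enhancement of the second kind in their experiments. Theorem 1 shows that some step outside the basic framework is necessary for asymptotic optimality when $Q$ has order $\sqrt n$.

The constant $c$ given by our proof of Theorem 1 is very small, and its true size is open. We also do not know whether the sharp constant in Theorem 3(ii) survives under a fixed tie-breaking rule.
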